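# Blossoms in the Matching Problem: an exact law and a scaling limit for logarithmic random-link costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weighted complete graph with an odd number $N$ of vertices, let $M_v$ be the optimal matching that leaves out $v$, and let $H=\bigcup_v M_v$. Caracciolo, Sicuro and Sportiello proved that the bipartite analogue of $H$ is a spanning tree, whereas $H$ itself has no bridges. We ask what replaces the tree when the weights are random, and we answer when they are the logarithms of i.i.d. exponential variables. For these weights we prove three results. (1) The law of $H$ is explicit at every $N$, and $H$ has $(4/3+o(1))N$ edges with high probability. (2) The vertex set, with distance $N^{-1/2}|M_u\triangle M_v|$, converges in the Gromov–Hausdorff–Prokhorov sense to a compact random space that is not a tree. This space is built by closing the segments of Aldous's line-breaking construction into nested circles. (3) The lengths of the innermost blossoms of $H$, divided by $\sqrt N$, converge to a Poisson–Dirichlet partition of a Rayleigh variable.

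## 1. Introduction

### 1.1. Overview of the results

Put real weights $w_e$ on the edges of the complete graph $\mathcal K_N$, with vertex set $V$ and $N=2n+1\ge3$. Call $M_v$ the perfect matching of $V\setminus v$ of least weight, and set
$$H=\bigcup_{v\in V}M_v,\qquad d(u,v)=|M_u\triangle M_v|.$$
In the language of [5], $H$ is the *matching subgraph* in the *monopartite standard setting*. For generic weights $M_u\triangle M_v$ is a single alternating path from $u$ to $v$, and $d(u,v)$ is its length.

On $\mathcal K_{n+1,n}$ the same construction gives a spanning tree, and $d$ is its graph distance [5, Sec. 3]. On $\mathcal K_{2n+1}$ the graph $H$ is connected and bridgeless [5, Sec. 2]. How many cycles does it have for random weights? Is $d$ still a tree metric on large scales, and if not, what is it?

We answer these questions for
$$w_e=\ln\xi_e,\qquad \xi_e\ \text{i.i.d. exponential of mean }1. \tag{1.1}$$
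One then minimises the product of the edge lengths. This is the case $p=0$ of the costs $(\ell^p-1)/p$ of [5, Sec. 6], in the random-link approximation. Rescaling the weights does not change $H$, so (1.1) covers lengths with $\mathbb P(\ell>t)=e^{-t^\alpha}$ in every pseudo-dimension $\alpha>0$.

For any generic weights, $H$ is a system of nested odd cycles, the blossoms of Edmonds (Theorem 2.2). Under (1.1) we show the following.

- The tree that records the nesting has a product law, and the endpoints of the edges are conditionally independent (Theorem 3.1).
- $|E(H)|/N\to4/3$ in probability, so $H$ has about $N/3$ independent cycles (Theorem 4.4).
- $(V,N^{-1/2}d)$, with the uniform measure, converges to the compact measured space $\mathcal B_\infty$ of Section 5 (Theorem 6.2). This space contains infinitely many isometric copies of circles. A typical alternating path has order $\sqrt N$ edges.
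- The blossoms containing no other blossom have the same limiting lengths as the cycles of a uniform random mapping of $N$ points (Theorem 6.2; compare [3]).

We prove nothing probabilistic about other weight distributions, or about Euclidean instances.

### 1.2. A view from Statistical Mechanics, and earlier work

This subsection gives context and credits. The proofs do not depend on it.

At leading order, the mean-field theory of matchings does not distinguish bipartite from monopartite graphs [13, 2, 16]. The two differ through odd cycles. Lucibello, Parisi and Sicuro argued heuristically that the contribution of these cycles is cut off at length $\sqrt N$ [12]. Excitations of the optimal matching were studied numerically in mean field [11]. They were also studied on planar lattices, where bipartite and non-bipartite lattices give different fractal dimensions [4].

Theorem 6.2 shows that, for the costs (1.1), the excitations distinguish the two problems already in mean field. A bipartite scaling limit must be a subset of a real tree, and $\mathcal B_\infty$ is not one. We know of no earlier limit theorem for the blossoms or the alternating paths of a random monopartite instance.

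Several of our tools are borrowed. Section 2.1 is essentially known: it is the duality of Edmonds [10], in the form of Cygan, Gabow and Sankowski [8], who recover the blossoms from the costs of the matchings $M_v$. We include a proof because we need the uniqueness statement. A change of variables from weights to dual variables was used for the bipartite problem by Mordant [15]; see also [9]. The Poisson process of Section 5 is the one in Aldous's construction of the continuum random tree [1]. Our compactness argument follows the pattern of [1, 7].

## 2. The matching subgraph is a nest of blossoms

### 2.1. Nests and gauges

We call the weights *generic* if they are linearly independent over $\mathbb Q$. This holds almost surely under (1.1).

**Definition 2.1** (Nest). A nest on a single vertex has no edges. A nest on a larger odd set consists of:

- a partition into an odd number $k\ge3$ of odd sets, the *children*;
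- a nest on each child;
- $k$ edges that form a cycle when the children are contracted.

The sets of size larger than one that occur, including $V$, are the *blossoms*. Once a cycle is oriented, it enters each child at a vertex called the *backward port*, and leaves it at the *forward port*. The two ports may coincide.

Write $b$ for the number of blossoms. Write $\mathcal F$ for the family of all children, that is, the singletons and the blossoms other than $V$. The nest has $|\mathcal F|=N+b-1$ edges.

For each $v$ the nest contains a perfect matching $\hat M_v$ of $V\setminus v$, defined from the top down. The *base* of $V$ is $v$. Suppose that a blossom has children $S_0,\dots,S_{k-1}$ in cyclic order, and that its base lies in $S_0$. We take the cycle edges joining $S_1$ to $S_2$, $S_3$ to $S_4$, and so on. The child $S_0$ inherits the base, and the base of any other child is the endpoint of its edge.

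No edge of $\hat M_v$ leaves a set $S\in\mathcal F$ containing $v$, and exactly one leaves each of the others. Every edge of the nest belongs to some $\hat M_v$.

**Definition 2.2** (Gauge). Given real numbers $(y_S)_{S\in\mathcal F}$, let $t_e$ be the sum of $y_S$ over the sets that $e$ leaves. We say that $y$ is a *gauge* for the nest if $y_B\ge0$ for blossoms $B\ne V$, $w_e=t_e$ on the nest, and $w_e\ge t_e$ off the nest. It is *strict* if all these inequalities are strict.

This plays the role of the simultaneous Hungarian gauge of [5, Sec. 3.1].

**Lemma 2.1.** *The linear map $y\mapsto(t_e)_{e\in\mathrm{nest}}$ has determinant $\pm2^b$.*

*Proof.* For a cycle edge between $S$ and $S'$, $t_e$ equals $y_S+y_{S'}$ plus terms from strict subsets of $S$ and $S'$. The matrix is therefore block triangular. Each diagonal block is the incidence matrix of an odd cycle, of determinant $\pm2$. ∎

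**Theorem 2.2.** *For generic weights there is exactly one pair of a nest on $V$ and a gauge for it. The gauge is strict, $M_v=\hat M_v$ for all $v$, and $H$ is the graph of the nest.*

*Proof.* Let $c_v$ be the optimal cost on $V\setminus v$, and put $r_{uv}=w_{uv}+c_u+c_v$.

*Optimality.* Suppose that a gauge exists. A perfect matching of $V\setminus v$ leaves each odd set $S\not\ni v$ at least once, and leaves each singleton other than $v$ exactly once. Its cost is thus at least $\sum_{S\not\ni v}y_S$, and $\hat M_v$ attains this value. Hence $c_v=\sum_{S\not\ni v}y_S$. If $B$ is the smallest blossom containing $u$ and $v$, it follows that
$$r_{uv}\ge2\sum_{S\not\supseteq B}y_S,\qquad\text{with equality on the nest.} \tag{2.1}$$

*Uniqueness.* By Lemma 2.1, each $y_S$, and each $w_e-t_e$ off the nest, is a non-trivial rational combination of weights. For generic weights the gauge is therefore strict, and the right side of (2.1) increases strictly with $B$. So the blossoms are the non-trivial components of the graphs $\{e:r_e\le\alpha\}$, $\alpha\in\mathbb R$. The edges of the nest are those of $H$, and Lemma 2.1 determines $y$.

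*Existence.* We use induction on $N$, for arbitrary weights. Let $uv$ minimise $r$, with value $\alpha$. Choose optimal $M_u$ and $M_v$ that differ only along a path. Together with $uv$ they form an odd cycle $C$ and a perfect matching $M_0$ of the other vertices, so $\alpha=w(C)+2w(M_0)$.

For $x\in C$, let $\tilde c_x\ge c_x$ be the cost of $M_0$ plus the matching of $C\setminus x$ along $C$. Each edge $xx'$ of $C$ has $w_{xx'}+\tilde c_x+\tilde c_{x'}=\alpha$, so minimality gives $\tilde c_x=c_x$. Put $y_x=\alpha/2-c_x$. Then $w_{xx'}\ge y_x+y_{x'}$ for all $x,x'\in C$, with equality along $C$. If $C$ spans $V$, we are done.

Otherwise contract $C$ to a vertex $\gamma$, with weights $w'_{\gamma z}=\min_{x\in C}(w_{xz}-y_x)$, and take a nest and gauge for the new instance. Expand $\gamma$ into a blossom, attaching each edge at a minimising $x$, and put $y_C=y'_\gamma$. Only $y_C\ge0$ remains to be checked.

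Let $\gamma z$ be an edge of the cycle of the parent of $\gamma$, attached at $x$. Equality in (2.1) gives $2y'_\gamma=w'_{\gamma z}+c'_z-c'_\gamma$. We have $c'_\gamma\le w(M_0)$. Lifting a matching adds $\sum_{x'\in C}y_{x'}=w(C)/2$ to its cost, so $c'_z\ge c_z-w(C)/2$. Hence $2y'_\gamma\ge r_{xz}-\alpha\ge0$. ∎

**Remark 2.1.** It is asked in [5, Sec. 2.2] whether a matching subgraph comes from one optimisation problem. In the present setting it does. The vector $\sum_v\mathbf 1_{M_v}$ minimises $\sum w_ex_e$ over those $x\ge0$ that put mass $N-1$ around each vertex, and at least $N-|S|$ on the edges leaving each odd set $S$. The gauge certifies optimality, and Lemma 2.1 gives uniqueness.

### 2.2. The length of an alternating path

Let a blossom $B$ have children $S_0,\dots,S_{k-1}$. On the circle $\mathbb R/2k\mathbb Z$, the double cover of its cycle, place $S_i$ at whichever of $i$ and $i+k$ is even. Let $\pi_Bu$ be the base of $B$ in $M_u$, and let $\varphi_B(u)$ be the position of the child that contains it. The definition of $\hat M_u$ becomes the following rule.

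> **(R)** A child containing $\pi_Bu$ inherits it as its base. Any other child takes its backward port if its position minus $\varphi_B(u)$ lies in $(0,k)$ modulo $2k$, and its forward port otherwise.

On the cycle of $B$, the matchings $M_u$ and $M_v$ differ along the arc of even length between the two children that contain the bases. This is the projection of the shorter arc of the double cover. With $|\cdot|$ denoting distance on the circle, we obtain
$$d(u,v)=\sum_B|\varphi_B(u)-\varphi_B(v)|. \tag{2.2}$$

## 3. A setting where the law of the nest is explicit

From now on the weights are given by (1.1).

**Definition 3.1** (Odd tree). An *odd tree* is a rooted plane tree in which each internal node $x$ has an odd number $k_x$ of children, possibly one. Let $L_x$ be the number of edges in the subtree at $x$. Set
$$\omega(T)=\prod_{x\ \rm internal}\frac1{k_x}\ \prod_{x\ne\rm root}(2L_x+1).$$

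**Theorem 3.1.** *The nest can be sampled as follows.*

1. *Choose an odd tree $T$ with $N$ leaves and $k_{\rm root}\ge3$, with probability $N!\,\omega(T)/(2L_{\rm root}-1)!!$. Label its leaves uniformly by $V$.*
2. *At each internal node $x$, independently, draw a Dirichlet vector $(\beta_{x'})$ indexed by the children $x'$, with parameters $2L_{x'}+2$. Define probability measures on the leaves by $p_v=\delta_v$ for a leaf $v$, and $p_x=\sum_{x'}\beta_{x'}p_{x'}$.*
3. *Give each non-root node $x$ two ports, independently, with law $p_x$.*
4. *Each node with $k_x\ge3$ is a blossom. Its cycle joins the forward port of each child to the backward port of the next one.*

*Proof.* Given a nest and a gauge, define masses by $a_v=e^{y_v}$ and $X_v=0$ for vertices, and by
$$X_B=\sum_{S\ \text{child of}\ B}a_S,\qquad a_B=e^{y_B}X_B,\qquad p_B=\sum_S\frac{a_S}{X_B}\,p_S$$
for blossoms; $a_V$ is not needed. By induction, $a_Sp_S(u)$ is the exponential of $\sum_{u\in S'\subseteq S}y_{S'}$. So for $u\in S$ and $v\in S'$, where $S$ and $S'$ are siblings,
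$$e^{t_{uv}}=a_Sp_S(u)\,a_{S'}p_{S'}(v). \tag{3.1}$$
Summing over all edges of $\mathcal K_N$ gives
$$\sum_ee^{t_e}=\tfrac12X_V^2-\tfrac12\sum_{S\in\mathcal F}(a_S^2-X_S^2).$$

An edge of the nest has density $e^{t_e}\exp(-e^{t_e})$ at $t_e$. Any other edge exceeds $t_e$ with probability $\exp(-e^{t_e})$. By Theorem 2.2 and Lemma 2.1, the nest and gauge have joint law
$$2^b\prod_{e\in H}e^{t_e}\,\exp\Big(-\sum_ee^{t_e}\Big)\prod_Sdy_S,\qquad y_B>0 .$$
The change of variables from $y$ to $\ln a$ is unitriangular, so $\prod dy_S=\prod da_S/a_S$.

Choose a uniform orientation and starting child on each cycle, which multiplies the law by $\prod_B(2k_B)^{-1}$. If $u_S,v_S$ are the ports of $S$, then (3.1) gives $\prod_{e\in H}e^{t_e}=\prod_Sa_S^2\,p_S(u_S)p_S(v_S)$. The ports are thus conditionally independent with the stated laws. After summing over ports and labels, there remains
$$N!\,e^{-X_V^2/2}\prod_B\frac1{k_B}\prod_{S\in\mathcal F}a_S\,e^{(a_S^2-X_S^2)/2}\,\mathbf 1_{a_S>X_S}\,da_S .$$

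Now expand
$$e^{(a^2-X^2)/2}=\sum_{m\ge0}\int_{X<\alpha_1<\dots<\alpha_m<a}\prod_i\alpha_i\,d\alpha_i .$$
We read the $m$-th term as inserting $m$ unary nodes above $S$, so that the resulting chain has masses $\alpha_1,\dots,\alpha_m,a$ from bottom to top. This gives the measure
$$N!\,e^{-X_V^2/2}\prod_x k_x^{-1}\prod_{x\ne\rm root}a_x\mathbf 1_{a_x>X_x}\,da_x$$
on odd trees, where $X_x$ is the total mass of the children of $x$.

Integrate from the leaves upwards. By induction, the mass of $x$ has density $a^{2L_x+1}/(2L_x+1)!$ times the product of $2L_{x'}+1$ over the subtree at $x$, including $x$. Dirichlet's integral shows that the proportions $\beta_{x'}=a_{x'}/X_x$ are as in step 2. With $j=L_{\rm root}$, the last integral is
$$\int_0^\infty\frac{X^{2j-1}}{(2j-1)!}\,e^{-X^2/2}\,dX=\frac1{(2j-1)!!}. \tag{3.2}$$
This completes the proof. ∎

We keep the unary nodes, and treat each as a blossom with $k=1$. It passes its base to its child and contributes zero to (2.2). We identify a node with the set of leaves below it.

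It is convenient to let the number of leaves vary. For $s>0$, let $Z_j(s)$ be the sum of $s^{\#\rm leaves}\omega(T)$ over odd trees with $j$ edges, so that $Z_0=s$. Let $\mathbb Q_j$ be the corresponding probability law for $s=N$. Under $\mathbb Q_j$, given their sizes, the subtrees at the children of the root are independent with laws $\mathbb Q_{L_{x'}}$.

**Corollary 3.2.** *Up to an error $o(1)$ in total variation for the nest, the tree in step 1 may be replaced by a sample of $\mathbb Q_{N^{10}}$ conditioned to have $N$ leaves. For large $N$, this conditioning has probability at least $1/(3\sqrt N)$.*

*Proof.* With high probability, $\min\xi_e\ge N^{-3}$ and $\sum\xi_e\le N^2$. Let $S_0$ be the child of $V$ of largest mass. The cycle of $V$ has an edge between two other children, and by (3.1) one of these, $S$, has $a_S\ge N^{-3/2}$. Summing $e^{t_e}\le\xi_e$ over the edges from $S_0$ to $S$ gives $a_{S_0}a_S\le N^2$. Hence $X_V\le N^{9/2}$. By (3.2), given $T$, the variable $X_V^2/2$ has the Gamma law of shape $L_{\rm root}$. So $L_{\rm root}\le N^{10}$ with high probability.

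Adding a unary node above the root changes neither the nest nor $\omega(T)/(2L_{\rm root}-1)!!$. Padding $T$ to $N^{10}$ edges proves the first claim. Padding also shows that
$$\frac{Z_j(s)}{(2j-1)!!}=\sum_{m\ \rm odd}\frac{s^m}{m!}\,\mathbb P_m(L_{\rm root}\le j)\le e^s,$$
where $\mathbb P_m$ refers to $m$ vertices. For $s=N$ and $j=N^{10}$, the term $m=N$ is at least a fraction $(1-o(1))N^Ne^{-N}/N!$ of the total. ∎

We use this conditioned tree below. Call a quantity *negligible* if it is smaller than every power of $1/N$. Suppose that a property of trees has negligible $\mathbb Q_j$-probability, uniformly in $j\le N^{10}$. A union bound over the nodes then shows that, with high probability, no subtree of $T$ has it.

## 4. The number of cycles

### 4.1. The partition function up to polynomial factors

Put
$$\theta_j=j+\sqrt{j^2+s^2},\qquad \Pi_j=\theta_1\cdots\theta_j,\qquad U_j=jZ_j(s).$$
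Then $\theta_j^2=2j\theta_j+s^2$ and $1\le\theta_j-\theta_{j-1}\le2$. For $a\le j/2$,
$$\frac{\Pi_a\Pi_{j-a}}{\Pi_j}=\prod_{i\le a}\frac{\theta_i}{\theta_{i+j-a}}\le\Big(1-\frac j{2\theta_j}\Big)^a\le e^{-aj/(2\theta_j)}. \tag{4.1}$$

**Lemma 4.1.** *Let $\Lambda=5\cdot10^5$ and $\gamma_i=\min(250/\sqrt s,\Lambda/i)$. For large $s$ and all $j\ge1$,*
$$\Pi_j/s\ \le\ U_j\ \le\ \bar U_j:=\Pi_j\,e^{\gamma_1+\dots+\gamma_j}\ \le\ (ej)^\Lambda\,\Pi_j .$$

*Proof.* A child whose subtree has $i$ nodes has total weight $h_i=(2i-1)Z_{i-1}$. Thus $h_1=s$, and $h_i\le3U_{i-1}$ for $i\ge2$. With $h(z)=\sum h_iz^i$ we have $\sum_{j\ge1}Z_jz^j=\operatorname{artanh}h(z)$. Differentiating gives
$$U_j=jh_j+\sum_{a+a'+a''=j}U_a\,h_{a'}h_{a''}.$$
So $U_1=s$ and $U_2=6s$, which satisfy the bounds. For $j\ge3$, with $*$ denoting convolution over positive indices,
$$U_j\ge2jU_{j-1}+s^2U_{j-2},$$
$$U_j\le(2j+2)U_{j-1}+s^2U_{j-2}+6s(U*U)_{j-2}+9(U*U*U)_{j-2}.$$
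The properties of $\theta_j$ give
$$2j\Pi_{j-1}+s^2\Pi_{j-2}\ge\Pi_j,\qquad(2j+2)\Pi_{j-1}+s^2\Pi_{j-2}\le(1+4/\theta_j)\Pi_j .$$
The lower bound follows by induction.

For the upper bound, we first show that $\bar U_a\bar U_{j-a}\le\bar U_je^{-aj/(4\theta_j)}$ for $a\le j/2$. If $j\le2000\sqrt s$, the $\gamma_i$ involved are all equal, and (4.1) suffices. Otherwise $j/\theta_j\ge1000/\sqrt s$, because this ratio increases with $j$. The $\gamma_i$ then contribute at most $e^{250a/\sqrt s}\le e^{aj/(4\theta_j)}$, and (4.1) again applies.

Summing over $a$ gives $(\bar U*\bar U)_j\le\kappa_j\bar U_j$, where $\kappa_j=\min(j,8\theta_j/j)$. We have $\kappa_j\le s$ and $\kappa_j/\theta_j\le8\min(s^{-1/2},1/j)$.

Assume the upper bound below $j$. The two convolution terms vanish for $j=3$, and for $j\ge4$ their sum is at most $15s\kappa_{j-2}\bar U_{j-2}$. Therefore
$$U_j\le\Pi_j\,e^{\gamma_1+\dots+\gamma_{j-1}}\big(1+244\min(s^{-1/2},1/j)\big)\le\bar U_j .\qquad∎$$

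Below, $s=N$ unless stated otherwise, and $C$ denotes constants. The *decrement* of an internal node $x$ is $\delta=L_x-\max_{x'}L_{x'}$, the maximum being over its children.

**Lemma 4.2.** *For $j\le N^{10}$ and integers $1\le\Delta\le j/3$, the decrement of the root satisfies $\mathbb Q_j(\delta>\Delta)\le N^Ce^{-\Delta j/(2\theta_j)}$.*

*Proof.* Let $G_a$ be the total weight of sequences of child subtrees having $a$ nodes in all. Those of odd length contribute at most $U_a$. Appending a leaf shows that those of even length contribute at most $U_{a+1}/N$. So $G_a\le N^C\Pi_a$.

Rotate the children of the root so that a largest one comes first; the factor $1/k_{\rm root}$ pays for this. If $\delta>\Delta$, some initial part of the sequence has between $\Delta$ and $j-\Delta$ nodes. Indeed, either the first child has at least $\Delta$ nodes, or all children have fewer and we stop on first reaching $\Delta$. The weight of the event is thus at most $\sum_{a=\Delta}^{j-\Delta}G_aG_{j-a}$. Now apply (4.1) and Lemma 4.1. ∎

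**Lemma 4.3.** *Let $K$ be the number of internal nodes. Uniformly for $1\le j\le\sqrt N\ln^4N$, the probability $\mathbb Q_j(|K-j^2/(2N)|>\ln^6N)$ is negligible.*

*Proof.* The tree has $j+1-K$ leaves, and $\theta_i=s\exp(\operatorname{arsinh}(i/s))$. For $z\in[1/2,2]$, Lemma 4.1 gives
$$\mathbb E\,z^{K-1}=z^j\,\frac{Z_j(N/z)}{Z_j(N)}\le N^Ce^{(z-1)j^2/(2N)}.$$
Markov's inequality with $z=\exp(\pm\ln^{-2}N)$ bounds the probability by $N^Ce^{-\frac12\ln^4N}$. ∎

### 4.2. A law of large numbers

The *spine* of $T$ starts at the root and always moves to a child with the largest $L$, the first one in case of a tie.

**Theorem 4.4.** *For the weights (1.1), $b/N\to1/3$ and $|E(H)|/N\to4/3$ in probability.*

*Proof.* Fix a small $\varepsilon>0$. Under $\mathbb Q_{N^{10}}$, the values of $L$ along the spine form a Markov chain. We follow it from its first value below $N/\varepsilon$ to its first value below $\varepsilon N$. By Lemma 4.2, we may assume that every step from a value at least $\varepsilon N$ has $\delta\le\ln^2N$.

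Call a step *plain* if all siblings of the next node are leaves. Put $\psi_j=U_j/\Pi_j$ and $\eta=N/\theta_j$, so that $2j/\theta_j=1-\eta^2$. Rotating the largest child to the first place cancels the factor $1/k$. A plain step from $j$ with $2m$ leaves has $\delta=2m+1$, and its probability is
$$\frac{N^{2m}h_{j-2m}}{Z_j}=\frac{\psi_{j-\delta}}{\psi_j}\,(1-\eta^2)\,\eta^{2m}\big(1+O(N^{-1}\ln^4N)\big).$$

For $2\le i\le\ln^2N$, Lemma 4.1 gives $h_i\le CN^{i-1}$. Sequences of siblings with $\delta-1$ nodes, in which $q$ siblings are not leaves, therefore weigh at most $N^{\delta-1}(C\delta^2/N)^q$. So a non-plain step of decrement $\delta$ has probability $(\psi_{j-\delta}/\psi_j)\,O(N^{-1}\ln^4N)$.

Delete the factors $\psi_{j-\delta}/\psi_j$, and normalise what remains to a transition kernel. Along a trajectory, the deleted factors telescope to at most $N^C$, and the normalisations multiply to $e^{O(\ln^6N)}$. An event of probability at most $e^{-\sqrt N}$ for the new chain is thus negligible for the original one.

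For the new chain, up to $o(1)$:

- the mean of $\delta$ is $(1+\eta^2)/(1-\eta^2)$;
- the mean number of leaves in a plain step is $2\eta^2/(1-\eta^2)$;
- a step is plain with $m\ge1$ with probability $\eta^2$.

Since $j=\frac N2(\eta^{-1}-\eta)$, the last two quantities are, up to $o(1)$, the mean increments of $N\eta$ and of $\frac N2(\eta-\eta^3/3)$. There are $O(N)$ steps, all increments are $O(\ln^2N)$, and $\eta$ runs from $O(\varepsilon)$ to $1-O(\varepsilon)$. By Azuma's inequality, outside a negligible event, the plain steps carry $N-O(\varepsilon N)$ leaves and give $N/3+O(\varepsilon N)$ blossoms.

Finally, $\sum_x(k_x-1)=N-1$, the sum being over internal nodes, and each blossom contributes at least 2. So there are only $O(\varepsilon N)$ other blossoms. Let $\varepsilon\to0$, and recall that $|E(H)|=N+b-1$. ∎

## 5. Nests in the continuum

### 5.1. Continuum nests and the descent of the bases

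**Definition 5.1** (Continuum nest). Take a finite rooted tree in which each node $x$ carries an oriented circle of length $\ell_x$, with its children at distinct points of this circle. Let $\lambda_{x'}$ be the length of the arc from a child $x'$ to the next child, and let $L_x$ be the total length in the subtree at $x$. A node without children is a *seed*.

The *points* of $x$ are those of the double covers $\mathbb R/2\ell_{x'}\mathbb Z$ of the nodes $x'$ in its subtree, except the finitely many lying above children. We identify $x$ with its set of points, and call $p_x$ the normalised Lebesgue measure on them.

Independently, each child $x'$ is given one of its two preimages in the double cover, uniformly, as its *position*. It is also given two ports of law $p_{x'}$.

For a point $u$, the base of the root is $u$. If the base $\pi_xu$ lies on the double cover of $x$ itself, we put $\varphi_x(u)=\pi_xu$. Otherwise $\varphi_x(u)$ is the position of the child containing it. The bases of the children are given by (R), with $\ell_x$ in place of $k$, and the distance is given by (2.2).

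This space is a finite union of arcs and circles, so its completion is compact. The double cover of each seed is isometrically embedded.

The following facts hold for both discrete and continuum nests. The distance between two points of $x$ can be computed within the subtree at $x$. The map $\pi_x$ fixes the points of $x$ and does not increase distances. If $x'$ lies below $x$, then $\pi_{x'}\pi_x=\pi_{x'}$.

**Lemma 5.1.** *In a discrete or continuum nest, let $x_0,\dots,x_q$ be nodes, each a child of the next, chosen without looking at the ports. Put*
$$\pi=\pi_{x_0},\qquad\delta_i=L_{x_i}-L_{x_{i-1}},\qquad\rho_i=1-p_{x_i}(x_{i-1}).$$
*Say that the points of $x_i\setminus x_{i-1}$ have level $i$. Condition on everything except the ports of $x_0,\dots,x_{q-1}$.*

*(a) For $t>0$, with probability at least $1-2qe^{-t}$,*
$$\sup_{u\in x_q}d(u,\pi u)\le\Big(1+t+2\sum_i\rho_i\Big)\max_i\delta_i .$$

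*(b) If $u$ and $v$ have distinct positive levels, the law of $(\pi u,\pi v)$ is within $\max_i\rho_i+\sum_i\rho_i^2$ of $p_{x_0}\otimes p_{x_0}$ in total variation.*

*Proof.* Say that $u$ *exits at $i$* if $\pi_{x_i}u\notin x_{i-1}$. Consider the nodes in the subtree at $x_i$ but not in the subtree at $x_{i-1}$. They contribute at most $\delta_i$ to $d(u,\pi u)$, and contribute nothing unless $u$ exits at $i$. The subtree at $x_0$ contributes nothing.

Suppose that $\pi_{x_i}u$ has law $p_{x_i}$ and is independent of the lower ports. Then $u$ exits at $i$ with probability $\rho_i$. If it exits, $\pi_{x_{i-1}}u$ is a fresh port. If not, it is $\pi_{x_i}u$ conditioned to lie in $x_{i-1}$. In both cases it has law $p_{x_{i-1}}$.

Starting from a port, the exits are therefore independent Bernoulli variables of means $\rho_i$. Their number has exponential moment at most $e^{2\sum\rho_i}$. Every point outside $x_0$ exits at its own level, and then continues as one of the $2q$ ports. A union bound gives (a).

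For (b), let $i$ be the lower of the two levels. Unless the higher point also exits at $i$, the two bases of $x_{i-1}$ are independent with law $p_{x_{i-1}}$. At each later index $m$, independence is preserved if we resample the pair when both points exit. That event has probability $\rho_m^2$. ∎

The Gromov–Hausdorff–Prokhorov (GHP) distance between compact probability spaces is the infimum, over isometric embeddings in a common space, of the larger of their Hausdorff and Prokhorov distances. It is small whenever there is a correspondence of small distortion that carries most of the mass of a coupling of the two measures [14, Sec. 6].

**Lemma 5.2.** *Let $Y_n'\subset Y_n$ be random compact metric spaces with probability measures $\nu_n'$ and $\nu_n$, and let $\pi:Y_n\to Y_n'$. Assume that:*

- *$\sup_ud(u,\pi u)\to0$ in probability;*
- *at each scale, the covering numbers of $Y'_n$ are tight;*
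- *for independent $u,v$ of law $\nu_n$, the law of $(Y_n',\nu_n',\pi u,\pi v)$ is within $o(1)$, in total variation, of the one with two independent $\nu_n'$-points.*

*Then the Hausdorff distance between $Y_n'$ and $Y_n$, and the Prokhorov distance between $\nu'_n$ and $\nu_n$, tend to zero in probability.*

*Proof.* Partition $Y_n'$, as a function of $Y_n'$ alone, into a tight number of sets of diameter at most $\varepsilon$. For each such set $A$,
$$\mathbb E\big(\nu_n(\pi^{-1}A)-\nu_n'(A)\big)^2=\mathbb E\big[(\mathbf 1_A(\pi u)-\nu'_n(A))(\mathbf 1_A(\pi v)-\nu'_n(A))\big]=o(1).$$
Together with the first assumption, this gives the claim. ∎

### 5.2. A line-breaking construction

Let $R_1<R_2<\cdots$ be a Poisson process of intensity $r\,dr$ on $(0,\infty)$. In particular $\mathbb P(R_1>r)=e^{-r^2/2}$. Break the length $R_1$ into *idle circles* by uniform stick-breaking, that is, by the Poisson–Dirichlet law PD(1).

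A *bead* is a continuum nest followed by an arc. We maintain a pool of beads, initially empty. Before step $K\ge1$, the beads and idle circles have total length $R_K$. Pick a uniform point of this length.

- If it falls in an idle circle, that circle becomes a new seed.
- If it falls in a bead, draw a uniform permutation of the pool, and remove the beads in the cycle through this one. Join their arcs, in this cyclic order, into the circle of a new node. Their nests become its children.

In both cases the new nest, followed by a fresh arc of length $R_{K+1}-R_K$, enters the pool. Positions and ports are drawn as in Definition 5.1.

**Lemma 5.3.** *After step $K$, label the $K$ nodes uniformly. Let $D$ be the number of beads, $f$ the idle length, and $R$ the total length. On each labelled forest with cyclic orders, the variables $f$, $(\ell_x)_{x\ \rm seed}$ and $(\lambda_x)_x$ have density*
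$$\frac{D!}{K!}\,R\,e^{-R^2/2}\prod_{x\ \rm seed}\frac1{\ell_x}\prod_xL_x . \tag{5.1}$$

*Proof.* This holds for $K=0$. The last node $x$ is one of the $D$ roots, and it has a given label with probability $1/K$. Put $R'=R-\lambda_x$. The fresh arc has density $Re^{-(R^2-R'^2)/2}$.

Suppose that $x$ is a seed. A size-biased pick from PD(1) is uniform, and leaves a PD(1) partition of the rest. So $x$ is chosen with density $1/R'=L_x/(\ell_xR')$, from a state with $D-1$ beads.

Suppose instead that $x$ has $k$ children, so that the previous state had $D'=D-1+k$ beads. The point falls in the required beads with probability $L_x/R'$. The permutation contains the required cycle with probability $(D-1)!/D'!$.

Either way, the root $x$ contributes (5.1) with $(D-1)!$ in place of $D!$. Sum over the $D$ roots. ∎

Let $\mathcal B_K$ be the random continuum nest with $K$ labelled nodes and total length 1 whose density is proportional to
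$$\prod_{x\ \rm seed}\ell_x^{-1}\prod_{x\ne\rm root}L_x . \tag{5.2}$$
Let $Y_K$ be the oldest nest with the most nodes in the pool after step $K$.

**Theorem 5.4.** *Almost surely the $Y_K$ are eventually increasing, and the completion $\mathcal B_\infty$ of their union is compact. The measures $p_{Y_K}$ converge in probability to a non-atomic measure $\mu$ on $\mathcal B_\infty$. The seeds of $\mathcal B_\infty$ are all the initial idle circles. Finally, $\sqrt{2K}\,\mathcal B_K\to(\mathcal B_\infty,d,\mu)$ in distribution in the GHP sense, jointly with the ranked lengths of the seeds.*

*Proof.* List the beads in uniform order, and let $K_1,\dots,K_D$ be their numbers of nodes. By homogeneity, in (5.1) a nest with $k$ nodes and length $L$ has total weight $A_kL^{2k-2}dL/(2k-2)!$, for a constant $A_k$. Dirichlet's integral then gives
$$\mathbb P(K_1,\dots,K_D)=\frac{A_{K_1}\cdots A_{K_D}}{(2K-1)!!}.$$
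Given these numbers, the idle length, the nest lengths and the $D$ outer arcs, divided by $R_{K+1}$, are Dirichlet with parameters $1$, $2K_i-1$ and $1$ respectively.

The probabilities above sum to one for each $K$. Hence some partial sum $K_1+\dots+K_i$ equals $k$ with probability
$$\frac{(2k-1)!!\,(2K-2k-1)!!}{(2K-1)!!}\le\binom Kk^{-1}.$$
Thus $D=1$ with probability $1-O(1/K)$, and $Y_K$ has at least $K-2$ nodes with probability $1-O(K^{-2})$. In the latter case, the fraction of length outside $Y_K$ is a Beta variable with first parameter at most 6 and parameter sum $2K+1$.

Now use Borel–Cantelli and $R_K^2\sim2K$. Almost surely, for all large $K$, the length outside $Y_K$ is at most $2K^{-2/5}$, and $Y_{K+1}$ is either $Y_K$ or its parent. In particular, every idle circle eventually belongs to $Y_K$. The step from $Y_K$ to $Y_{K+1}$ has $\delta\le2K^{-2/5}$ and $\rho\le2K^{-9/10}$.

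*Compactness.* Apply Lemma 5.1(a) between $Y_K$ and $Y_{2K}$, for $K$ a power of 2, with $t=2\ln K$. Here $q\le K$ and $\sum\rho_i\le\ln(L_{Y_{2K}}/L_{Y_K})\le1$. The failure probabilities are summable. So almost surely $\sup_{u\in Y_{2K}}d(u,\pi_{Y_K}u)=O(K^{-2/5}\ln K)$ along powers of 2. Composing these maps gives
$$\sup_{K'\ge K}\ \sup_{u\in Y_{K'}}d(u,\pi_{Y_K}u)\longrightarrow0 .$$
Hence $\mathcal B_\infty$ is compact, and it is the Hausdorff limit of $Y_K$.

*The measure.* Let $K\to\infty$ with $K'\ge K^2$. Between $Y_K$ and $Y_{K'}$ we have $\sum\rho_i^2\to0$, and two independent $p_{Y_{K'}}$-points have distinct positive levels with high probability. By Lemmas 5.1(b) and 5.2, the Prokhorov distance between $p_{Y_K}$ and $p_{Y_{K'}}$ tends to zero in probability. The sequence is thus Cauchy in probability, and we call its limit $\mu$.

The map $\pi_{Y_K}$ does not increase distances, and two $p_{Y_K}$-points are almost surely distinct. By Lemma 5.1(b), two $\mu$-points therefore coincide with probability $o(1)$ as $K\to\infty$. So $\mu$ has no atoms.

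*The last claim.* Given $D=1$, (5.1) shows that $Y_K$ is a copy of $\mathcal B_K$ scaled by $L_{Y_K}$, and $L_{Y_K}\sim\sqrt{2K}$. ∎

The double covers of the infinitely many seeds are isometrically embedded circles. So $\mathcal B_\infty$ does not embed in a real tree.

## 6. The scaling limit

We first compare $\mathcal B_K$ with a large discrete nest having few blossoms.

**Lemma 6.1.** *Let $K\to\infty$ and $j\ge K^{20}$, with $j\equiv K$ modulo 2. Choose an odd tree with $j$ edges and $K$ internal nodes with probability proportional to $\omega$, and perform steps 2–4 of Theorem 3.1. The result can be coupled with $j\mathcal B_K$ so that, with high probability:*

- *there are no unary nodes;*
- *the innermost blossoms correspond to the seeds, with lengths agreeing within $O(K)$;*
- *after multiplying distances by $\sqrt{2K}/j$, the leaves with their uniform measure are within GHP distance $o(1)$ of the continuum nest.*

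*Moreover, jointly with the tree and the ports, two samples from $p_{\rm root}$ are within $o(1)$ in total variation of two independent uniform leaves.*

*Proof.* Label the internal nodes uniformly, and forget the starting child at each of them. What remains is a *shape*, namely the labelled tree of internal nodes with its cyclic orders, together with the following *coordinates*:

- the length $\ell_x=k_x$ of each *seed*, meaning a node all of whose children are leaves;
- for each non-root internal node $x$, the number $\lambda_x\ge1$ of cycle edges from $x$ to the next internal node on its parent's cycle.

With $g$ seeds there are $K-1+g$ coordinates, and they sum to $j$. Each $\ell_x$ is odd, and the $\lambda$'s around each other internal node have odd sum. At a node that is not a seed the $k_x$ rotations are distinct, and they cancel $1/k_x$. So the weight is
$$\prod_{x\ \rm seed}\ell_x^{-1}\prod_{x\ne\rm root}(2L_x+1). \tag{6.1}$$

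*No coordinate is small.* Suppose that some coordinate is at most $\sqrt j$. Move to it any even amount up to $j/K^3$ from the largest coordinate, which is at least $j/(2K)$. The combined factor of a seed in (6.1) stays in $[2,3]$, and it decreases only for the receiving seed. Every other factor is multiplied by at least $1-2/K^2$. So the weight is multiplied by at least $1/2$.

Each configuration has at least $\lfloor j/(2K^3)\rfloor$ images, and each image has at most $4K^2\sqrt j$ preimages. Hence all coordinates exceed $\sqrt j$, except with probability $O(K^5/\sqrt j)$. The same argument, with Lebesgue measure, applies to $j\mathcal B_K$.

*Coupling the lengths.* Where all coordinates exceed $\sqrt j/2$, the weight (6.1) equals $2^{K-1}(1+O(K^3/\sqrt j))$ times the density (5.2) at any point within sup-distance $4K$.

There are $2^{g-1}$ admissible choices for the parities of the $\lambda$'s. For each choice, the coordinates range over a lattice whose cells have volume $2^{K-2+g}$. The ratio $2^{1-K}$ does not depend on the shape. Comparing Riemann sums with integrals, we can couple the two nests so that, with high probability, the shapes agree and the coordinates agree within $O(K)$. In this coupling the parities are uniform among the admissible choices, independently of the continuum coordinates.

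Consider a child $x$ on a cycle of length $\ell$. On the double cover, the next internal child lies $\lambda_x$ further if $\lambda_x$ is even, and $\lambda_x+\ell$ further if it is odd. Uniform admissible parities thus give exactly the uniform positions of Definition 5.1, up to rotating each double cover.

*Coupling the ports.* Each arc $\lambda_x$ has two lifts to the double cover. The leaves lie on each lift at spacing 2, as they do on the double cover of a seed. Say that a leaf and a continuum point *correspond* if they lie on the same lifted arc, or on the same seed, at offsets differing by at most $CK$. A uniform leaf of a node and a uniform point of that node can be coupled to correspond, except with probability $O(K^2/\sqrt j)$.

Consider the ports of the internal nodes and the two extra samples, $2K$ draws in all. Each is a walk down the tree. Integrating out the Dirichlet vectors, the choices at a node $x$ are draws from a Pólya urn of initial weight $2L_x\ge2\sqrt j$. Each choice is within $O(K/\sqrt j)$, in total variation, of an independent choice proportional to the number of leaves. So the draws are jointly within $O(K^3/\sqrt j)$ of independent uniform leaves of the respective nodes. This proves the last claim, and it lets us make all the ports correspond.

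*Distances.* In rule (R), the choice of port depends only on the lifted arc, or the child, that contains the base. By induction down the tree, corresponding points have corresponding bases at every internal node. Their positions agree within $O(K^2)$, so by (2.2) the correspondence has distortion $O(K^3)=o(j/\sqrt K)$. ∎

We can now state the main result.

**Theorem 6.2.** *Take the weights (1.1), and let $\nu_N$ be the uniform measure on $V$. As $N\to\infty$ through odd integers,*
$$\big(V,\ N^{-1/2}d,\ \nu_N\big)\ \longrightarrow\ (\mathcal B_\infty,d,\mu)$$
*in distribution, in the GHP sense. Jointly, the cycle lengths of the innermost blossoms, ranked and divided by $\sqrt N$, converge in the supremum norm to the ranked lengths of the seeds of $\mathcal B_\infty$. The latter form a PD(1) partition of an independent Rayleigh variable.*

*Proof.* Take $T$ as in Corollary 3.2, and put
$$J=\sqrt N\ln^4N,\qquad\Delta=\lceil\sqrt N/\ln^2N\rceil .$$
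The *core* is the first node of the spine with $L\le J$. Let $j$ and $K$ be the numbers of edges and of internal nodes in its subtree.

*The core converges.* For $i\ge J$ we have $\Delta i/(2\theta_i)\ge\frac14\ln^2N$. By Lemma 4.2, with high probability all decrements on the spine above the core are at most $\Delta$. In particular $j\ge J-\Delta$. By Lemma 4.3, $K=(1+o(1))j^2/(2N)$. Hence $K\to\infty$, $j\ge K^{20}$ and $j/\sqrt{2K}\sim\sqrt N$.

Given $j$, $K$ and the part of $T$ outside the core, the core has law proportional to $\omega$. By Lemma 6.1 and Theorem 5.4, the core, with distance $N^{-1/2}d$ and the uniform measure, converges to $\mathcal B_\infty$ jointly with its innermost blossoms. Any other innermost blossom lies off the spine, and so has length at most $\Delta=o(\sqrt N)$.

*The whole space is close to the core.* Apply Lemma 5.1 to the spine, from the core $x_0$ up to the root $x_q$, where $q\le N^{10}$. Given $T$, the variable $\rho_i$ is Beta with parameters $2\delta_i-2$ and $2L_{x_{i-1}}+2$, and it vanishes if $\delta_i=1$. So $\mathbb E\rho_i\le\delta_i/L_{x_i}$ and $\mathbb E\rho_i^2\le(\delta_i/L_{x_i})^2$. Since $\sum_i\delta_i/L_{x_i}\le10\ln N$, we get
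$$\mathbb E\sum_i\rho_i\le10\ln N,\qquad\mathbb E\sum_i\rho_i^2\le10\,\frac\Delta J\,\ln N\longrightarrow0 .$$
Part (a), with $t=11\ln N$, shows that $\max_ud(u,\pi u)$ is of order at most $\Delta\ln N=o(\sqrt N)$ in probability.

Two independent uniform vertices $u,v$ have distinct positive levels, except with probability at most $(2J+\Delta)/N$. By part (b) and the last claim of Lemma 6.1, the pair $(\pi u,\pi v)$ is within $o(1)$ of two independent uniform leaves of the core, jointly with its tree and ports. The covering numbers of the rescaled cores are tight, because the cores converge. Lemma 5.2 now shows that the GHP distance between the rescaled $V$ and the rescaled core tends to zero in probability. ∎

The vertices are exchangeable and $\mu$ has no atoms, which gives the following.

**Corollary 6.3.** *For the weights (1.1) and fixed $u\ne v$, the variable $N^{-1/2}|M_u\triangle M_v|$ converges in distribution to the distance between two independent $\mu$-points of $\mathcal B_\infty$. This limit is almost surely positive and finite.*

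**Remark 6.1.** The logarithmic cost enters through the factorisation (3.1). We expect the same limit, up to a scale factor, for the usual linear random-link cost [13, 16] and for its fractional-power variants, but we have not proved this. The corresponding question in finite dimension [4, 6] is also left open.
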